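# Fixed and Moving Poles and Zeros of Linearized Block-Oriented Models: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Schoukens *et al.* (2015) that links the structure of a model with parallel feed-forward and feedback branches to the fixed and moving poles and zeros of its linearizations. For differentiable nonlinearities and a system of finite rms gain, one estimate gives the linearization, as a weak limit, for Gaussian, multisine and bounded excitations alike. For branches with distinct poles and zeros and independent gains, one observation on two vectors of polynomials then gives all eight pole/zero rules. The printed rules can fail in two degenerate situations, which we exclude: the system, or its parallel forward path, has no dynamics; or the forward and feedback gains compensate each other. Compensation is impossible if the two paths are biased independently.

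## I. Introduction

Block-oriented models connect linear dynamic blocks and static nonlinearities (Giri and Bai, 2010). Their identification starts with the choice of an interconnection, so tests that eliminate wrong candidates are valuable (Haber and Unbehauen, 1990; Lauwers *et al.*, 2008). Schoukens *et al.* (2015) proposed to linearize the system at several setpoints and to see which poles and zeros stay in place. Their central result, Theorem 12 in the arXiv version, gives the linearization of a feed-forward feedback parallel system and eight rules for its poles and zeros. Single branch and open loop parallel models are special cases.

The original proof starts from Bussgang's theorem for one nonlinearity. It shows that the output is nearly Gaussian, so that the argument can be repeated along a cascade, and it treats feedback and bounded excitations separately. The eight rules are then left to a case by case inspection. Later accounts quote the result (Schoukens and Tiels, 2017) or apply Bussgang's theorem to three particular structures (Esfahani *et al.*, 2016). We know of no other proof of the general case.

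The proof given here has two steps. First, every internal signal is projected on the *external* excitation. The distribution of the internal signals then plays no role, and cascades and loops need no separate treatment. Second, the closed loop numerator and denominator are evaluated at an arbitrary point, to see whether they can vanish there for all setpoints.

The ingredients are known. The projection view of the best linear approximation is standard (Enqvist and Ljung, 2005), and referring signals to the external input is the idea of the indirect closed loop method (Pintelon and Schoukens, 2013). Derivatives as small signal models are studied by Desoer and Wong (1968) and by Mäkilä and Partington (2003). The description of fixed roots by a greatest common divisor is borrowed from the theory of fixed modes (Wang and Davison, 1973; see also Anderson and Clements, 1981).

The original statement cannot be proved word for word: Section V gives a feedback system that meets its assumptions and has a fixed pole. We therefore add a condition on the gains, which is used only for the closed loop poles. It follows from the original rank assumption under independent biasing, and in two other common situations. We also make explicit where dynamics must be present, and what is meant by stability and by convergence.

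Sections II and III deal with the excitations and the linearization. Section IV proves the pole/zero rules, and Section V gives two examples.

## II. Excitation signals

A single class of discrete time signals is sufficient.

**Definition 1.** *Small excitations.* The input is $u(t)=u_{DC}+\varepsilon w(t)$, where $w$ is a fixed real stationary process with finite, nonzero variance. Its spectral measure $\mu$ is defined by

$$\mathbb E\{\tilde w(t)\tilde w(0)\}=\int e^{j\omega t}\,d\mu(\omega),\qquad \tilde w=w-\mathbb E\{w\}. \tag{1}$$

Remarks:

i) Gaussian noise and random phase multisines of unit variance give the $\varepsilon$-excitations of Schoukens *et al.* (2015). Signals with $\max|w|=1$ give their $\delta$-excitations.

ii) A finite record is repeated periodically and made stationary by a uniformly random time shift. The shift changes neither power spectra nor cross spectra. In this case $\mu$ is carried by the finitely many excited lines.

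## III. Linearization of block diagrams

### A. The linear approximations

Consider any finite interconnection of sums, rational linear blocks and static nonlinearities. In this section, signals are deviations from their values at the setpoint. Thus $u=\varepsilon w$, and $f(0)=0$ for each nonlinearity $f$. We write $\|s\|^2=\mathbb E\{s(t)^2\}$.

**Assumption 1.** *Differentiability and stability.*

i) Every nonlinearity is differentiable at its setpoint.

ii) For small $\varepsilon$ the system has a steady state, jointly stationary with $w$, in which every signal $s$ satisfies $\|s\|=O(\varepsilon)$. No linear block has a pole at a frequency of positive $\mu$-measure.

The best linear approximation of $s(0)$ from the input is its orthogonal projection on the closed span of the variables $\tilde w(t)$. By (1), the map $\tilde w(t)\mapsto e^{j\omega t}$ identifies this span isometrically with $L^2(\mu)$.

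**Definition 2.** *Best linear approximation and linearization.* For a signal $s$, let $\hat s\in L^2(\mu)$ be the image of the projection of $s(0)/\varepsilon$. It is the frequency response of the best linear approximation from $u$ to $s$, and is determined by

$$\int \hat s(\omega)e^{j\omega t}\,d\mu(\omega)=\frac1\varepsilon\,\mathbb E\{s(t)\tilde w(0)\},\qquad t\in\mathbb Z. \tag{2}$$

For the output $y$ we have $\hat y=G_{BLA}$. The *linearization* is the weak limit of $G_{BLA}$ in $L^2(\mu)$ as $\varepsilon\to0$. It is called $G_\varepsilon$ or $G_\delta$, according to the excitation.

Remarks:

i) For periodic excitations, weak convergence is convergence at every excited line. For noise, $G_{BLA}$ is defined only almost everywhere, and we make no claim at individual frequencies. If the noise has a spectral density $S$ bounded away from zero, the test functions $e^{j\omega t}/S(\omega)$ show that the impulse response converges at every lag. This is the original time domain definition.

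ii) Schoukens *et al.* (2015) assume a stable loop without fixing a definition, and their Appendix 2 takes the loop signal to be of rms size $\varepsilon$. Assumption 1-ii is our precise form of this hypothesis. In open loop it is automatic for stable linear blocks if $w$ is bounded, or if $w$ is Gaussian and the nonlinearities grow at most polynomially. Indeed, a bound $O(\varepsilon)$ on the peak value, respectively on every $L^p$ norm with $p<\infty$, passes through each block.

### B. The small signal limit

**Theorem 3.** *Linearization of a block diagram.* Under Assumption 1, every sequence $\varepsilon\to0$ has a subsequence along which all the $\hat s$ converge weakly. The limits satisfy, $\mu$-almost everywhere, the equations of the diagram with the input replaced by $1$, each linear block by its frequency response, and each nonlinearity $f$ by the gain $f'(0)$.

Proof: See the Appendix. □

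## IV. Structure discrimination

### A. Feed-forward feedback parallel models

The forward path consists of $n_{FF}\ge1$ parallel branches from $e$ to $y$. The feedback path consists of $n_{FB}\ge0$ parallel branches from $y$ to $q$, and $e=u-q$. Each branch is a cascade of linear blocks and static nonlinearities.

Let $F_i=B_i/A_i$ be the product of the linear blocks in forward branch $i$, and $G_l=D_l/C_l$ the product in feedback branch $l$. These are nonzero fractions in lowest terms in a variable $x$, which may be either $z$ or $z^{-1}$. A branch is *dynamic* if its fraction is not constant.

At setpoint $k$, let $\gamma_i(k)$ and $\beta_l(k)$ be the products of the slopes of the nonlinearities in these branches. They form vectors $\gamma(k)$ and $\beta(k)$. Put

$$P_k=\sum_i\gamma_i(k)F_i,\qquad Q_k=\sum_l\beta_l(k)G_l .$$

With $A=\prod_iA_i$ and $C=\prod_lC_l$, introduce the two vectors of polynomials

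$$a=(AF_1,\dots,AF_{n_{FF}}),\qquad b=(CG_1,\dots,CG_{n_{FB}}).$$

Writing $a\cdot\gamma=\sum_i a_i\gamma_i$, we have $P_k/(1+P_kQ_k)=Z_k/\Delta_k$, where

$$Z_k=\big(a\cdot\gamma(k)\big)\,C,\qquad \Delta_k=AC+\big(a\cdot\gamma(k)\big)\big(b\cdot\beta(k)\big). \tag{3}$$

Without feedback, $C=1$ and $b\cdot\beta=0$. As in the original proof, poles and zeros are read from this rational form, before any cancellation.

**Definition 4.** *Fixed and moving roots.* The zeros and poles at setpoint $k$ are the roots of $Z_k$ and $\Delta_k$, with multiplicity; an identically zero $Z_k$ is disregarded. The *fixed* zeros and poles are the roots of $\gcd_kZ_k$ and $\gcd_k\Delta_k$. Any remaining roots *move*. "All are fixed" means that none moves. "All move" means that some move and none is fixed.

**Assumption 2.** *Distinct branches.*

i) No two branches share a pole, and no two share a zero. If a path has only one branch, no zero of that branch is a pole of a branch in the other path.

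ii) The matrix with rows $(\gamma(k),\beta(k))$ has full column rank.

This is the "different branches" assumption of Schoukens *et al.* (2015), applied to all branches together. Part i) holds in particular if no point is a pole or zero of two different branches. The next assumption is the added one. It is void without feedback.

**Assumption 3.** *No gain compensation.* For all nonzero complex vectors $\xi$ and $\zeta$, the product $(\xi\cdot\gamma(k))(\zeta\cdot\beta(k))$ is not constant in $k$.

### B. Fixed and moving poles and zeros

**Theorem 5.** If Assumption 1 holds at each setpoint $k$, the linearizations exist and

$$G_\varepsilon=G_\delta=\frac{P_k}{1+P_kQ_k}. \tag{4}$$

If Assumption 2 holds as well, then:

(a) The fixed zeros are the roots of $B_1C$ if $n_{FF}=1$, and the roots of $C$ if $n_{FF}\ge2$. There are moving zeros if and only if $n_{FF}\ge2$ and some forward branch is dynamic.

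(b) If $n_{FB}=0$, all poles are fixed.

(c) If $n_{FB}\ge1$ and Assumption 3 holds, no pole is fixed. There are then moving poles as soon as some branch is dynamic.

Proof: The limits in Theorem 3 satisfy $\hat y=P_k\hat e$ and $\hat e=1-Q_k\hat y$. Hence $(1+P_kQ_k)\hat e=1$, so that $\hat y=P_k/(1+P_kQ_k)$. This limit is the same for every subsequence, which proves (4).

The remainder rests on one observation. If $A_i(x_0)=0$, the entry $a_i=B_i\prod_{h\ne i}A_h$ does not vanish at $x_0$. So $a(x_0)=0$ forces $A(x_0)\neq0$, and then every $B_i$ vanishes at $x_0$. By Assumption 2-i,

$$a(x_0)=0\quad\Longrightarrow\quad n_{FF}=1\ \text{ and }\ A(x_0)C(x_0)\ne0. \tag{5}$$

If there is feedback, the same holds for $b$ and $n_{FB}$.

(a) For $n_{FF}=1$ we have $Z_k=\gamma_1(k)B_1C$. Let $n_{FF}\ge2$. By the rank condition, a common root $x_0$ of the polynomials $a\cdot\gamma(k)$ would satisfy $a(x_0)=0$, which contradicts (5). So $\gcd_kZ_k=C$, and the moving zeros are the roots of the $a\cdot\gamma(k)$. By the rank condition again, these polynomials are all constant exactly when $a$ is constant. Every $A_i$ and every $B_i$ divides an entry of $a$, so this happens exactly when no forward branch is dynamic.

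(b) Here $\Delta_k=A$.

(c) Take any $x_0$. If $a(x_0)$ and $b(x_0)$ are both nonzero, then $\Delta_k(x_0)$ varies with $k$ by Assumption 3. Otherwise $\Delta_k(x_0)=A(x_0)C(x_0)\ne0$ by (5). In neither case is $x_0$ a root of every $\Delta_k$.

It remains to see that there are poles at all. Let $d=\deg a+\deg b$. Assumption 3, applied to the leading coefficient vectors of $a$ and $b$, shows that the coefficient of $x^d$ in $\Delta_k$ varies with $k$. If every $\Delta_k$ is a constant polynomial, then $d=0$. So $a$ and $b$ are constant, $AC$ is constant by (3), and no branch is dynamic. □

The eight original rules can now be read off. Let $n_{PFB}=\deg C$ be the number of poles in the feedback path.

**Corollary 6.** Let Assumptions 1–3 hold. Suppose that some branch is dynamic and, if $n_{FF}\ge2$, that some forward branch is dynamic. Then:

1. All zeros are fixed $\iff n_{FF}=1$.
2. All zeros move $\iff n_{FF}\ge2$ and $n_{PFB}=0$.
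3. All poles are fixed $\iff n_{FB}=0$.
4. All poles move $\iff n_{FB}\ge1$.
5. Neither poles nor zeros move $\iff n_{FF}=1$ and $n_{FB}=0$.
6. Fixed and moving zeros coexist $\iff n_{FF}\ge2$ and $n_{PFB}\ge1$. The fixed zeros are then the feedback poles.
7. Fixed and moving poles never coexist.
8. If no pole moves, fixed and moving zeros do not coexist.

Proof: Rules 1, 2 and 6 restate (a). Rules 3, 4 and 7 restate (b) and (c). Rule 5 combines 1 and 3, and rule 8 combines 3 and 6. □

*Discussion*:

1) By (a), a parallel forward path without dynamics produces no moving zeros. Rules 1 and 2 therefore need a dynamic forward branch. The original statement mentions this only in rule 6, and (a) also gives that form of the rule.

2) The second sentence of Assumption 2-i is necessary for (c). At a point that violates it, both terms of $\Delta_k$ vanish for every $k$.

3) Cancellations are exceptional. By (3), a common root $x_0$ of $Z_k$ and $\Delta_k$ is a root of $AC$ at which $a(x_0)\cdot\gamma(k)=0$ or, with feedback, $b(x_0)\cdot\beta(k)=0$. By (5), this confines the gains to finitely many proper subspaces.

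### C. When the rank condition is enough

This subsection is not used in the proof above. It shows that Assumption 3 adds nothing to the original assumptions in three common experiments.

**Proposition 7.** Assumption 2-ii implies Assumption 3 in each of the following cases.

i) The paths are biased independently: every forward gain vector that is used occurs together with every feedback gain vector that is used.

ii) One of the paths is a single linear branch.

iii) The nonlinearities are polynomials, the linear blocks have finite DC gains, and only $u_{DC}$ is varied, over more than $\nu$ values. Here $\nu=\max_i\deg\gamma_i+\max_l\deg\beta_l$, the gains being regarded as polynomials in $e_{DC}$.

Proof: Put $\varphi=\xi\cdot\gamma$ and $\psi=\zeta\cdot\beta$. By the rank condition, these are linearly independent functions of $k$. So neither is identically zero, and they are not both constant.

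In case i), vary a nonconstant factor while the other is held at a nonzero value. Case ii) is contained in i), since one path has only one gain vector.

In case iii), follow the DC levels from $e$ through $y$ to $q$. All of them, and all gains, are polynomials in $e_{DC}$. So is $u_{DC}=e_{DC}+q_{DC}$, hence different inputs give different values of $e_{DC}$. The product $\varphi\psi$ is a nonconstant polynomial of degree at most $\nu$, and it cannot take one value more than $\nu$ times. □

## V. Examples

### A. A nonlinear loop with a fixed pole

Take one branch in each path:

$$y(t)=\sinh e(t),\qquad q(t)=\tfrac12\operatorname{arsinh}y(t-1).$$

Then $e(t)=u(t)-\frac12e(t-1)$ is a stable linear recursion, and Assumption 1 holds for Gaussian and for bounded excitations. Varying $u_{DC}$ changes the setpoints of both nonlinearities. The gains are $\gamma=\cosh(2u_{DC}/3)$ and $\beta=1/\gamma$, so Assumption 2 holds as soon as two values of $|u_{DC}|$ are used. Nevertheless,

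$$G_\varepsilon=\frac{\gamma}{1+\frac12z^{-1}}$$

has its pole at $z=-\frac12$ for every setpoint. Rules 3, 4 and 5 fail, so Assumption 3 cannot simply be omitted.

### B. Two forward branches and one feedback branch

The simulation in Schoukens *et al.* (2015) uses eleven DC levels and three Wiener branches. With $x=z^{-1}$, the linear blocks are

$$F_1=\frac{0.15+0.1x}{1-0.9x},\qquad F_2=\frac{0.12+0.11x}{1-0.77x},\qquad G_1=\frac{x(0.2+0.15x)}{1-0.72x},$$

and they satisfy Assumption 2-i. They are followed by $v-0.3v^3$, $v+0.5v^2+0.5v^3$ and $v+0.2v^2+0.8v^3$, respectively. In terms of the DC levels $e$ and $y=3.5e+0.5e^2-4.1875e^3$, the gains are

$$\gamma_1=1-5.625e^2,\qquad \gamma_2=1+e+1.5e^2,\qquad \beta_1=1+0.5y+3.75y^2 .$$

These are linearly independent polynomials in $e$ of degrees 2, 2 and 6, so $\nu=8$. Eleven levels therefore give both Assumption 2-ii and Assumption 3. Granting stability, Theorem 5 shows that all poles move, that $z=0.72$ is a fixed zero, and that the other zeros move. This agrees with the reported simulation.

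## VI. Conclusions

For differentiable nonlinearities and finite rms gain, the linearization of a feed-forward feedback parallel model follows from one Cauchy–Schwarz estimate, without any use of Gaussianity. For distinct branches, the pole/zero rules follow from (3) and (5), once the static and the compensating cases are excluded. The exclusion matters when the rules are used to reject a model: moving poles rule out an open loop model of this class, but fixed poles rule out feedback only when gain compensation can be dismissed.

## Appendix: Proof of Theorem 3

A projection does not increase norms, so $\hat s$ has norm at most $\|s\|/\varepsilon=O(1)$ in $L^2(\mu)$. Bounded sequences in a Hilbert space have weakly convergent subsequences, and there are finitely many signals. This proves the first claim.

*Linear elements.* By (2), the map $s\mapsto\hat s$ is linear, $\hat u=1$, and a unit delay becomes multiplication by $e^{-j\omega}$. So the $\hat s$ satisfy the equation of each sum, and the transformed difference equation of each linear block. These equations have bounded coefficients and pass to weak limits. The denominator of each block is nonzero $\mu$-almost everywhere, so we may divide by it.

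*Nonlinear elements.* Let $v$ be the input of a nonlinearity $f$, and put $r=f(v)-f'(0)v$. We must show that $\hat r\to0$ weakly. Since $v$ and $f(v)$ are signals of the diagram, $\|v\|$ and $\|r\|$ are at most $K\varepsilon$ for some constant $K$.

Given $\eta>0$, choose $\rho>0$ such that $|r|\le\eta|v|$ whenever $|v|\le\rho$. Fix $t$, and let $\Omega_\varepsilon$ be the event $|v(t)|>\rho$. Split the expectation according to this event and apply the Cauchy–Schwarz inequality to both parts:

$$\frac1\varepsilon\,\big|\mathbb E\{r(t)\tilde w(0)\}\big|\;\le\;K\eta\,\|\tilde w\|+K\,\mathbb E\{\tilde w(0)^2\,1_{\Omega_\varepsilon}\}^{1/2}.$$

By Chebyshev's inequality, $\Omega_\varepsilon$ has probability at most $K^2\varepsilon^2/\rho^2$. The variable $\tilde w(0)^2$ is integrable and does not depend on $\varepsilon$, so the last term tends to zero. As $\eta$ is arbitrary, the left side tends to zero.

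By (2), the integral of $\hat r$ against any trigonometric polynomial therefore tends to zero. These polynomials are dense in $L^2(\mu)$ and $\hat r$ is bounded in norm, so $\hat r\to0$ weakly. □
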